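\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmi}{\lambda_{\min}}
\newcommand{\tr}{\operatorname{tr}}

\title{Infinite-Horizon Offline Policy Evaluation with Linear Function Approximation: Exact Threshold and Minimax Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the sample complexity of discounted off-policy evaluation under linear realizability and feature coverage. Chen, Scherrer and Bartlett proved a lower bound exponential in $d\gamma^2$ when $d\gamma^2>1$, where $d$ is the feature dimension and $\gamma$ is the discount rate. We show that for every $d\ge2$ and every given feature covariance matrix with smallest eigenvalue $\lambda$, the minimax sample complexity is infinite if $\lambda\le\gamma^2$, and is
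\[
\Theta\left(\frac{\log(1/\delta)}{(1-\gamma)^2(\sqrt\lambda-\gamma)^2\eps^2}\right)
\]
otherwise. Here $\eps$ is the additive error and $\delta$ is the failure probability. There is no dimension factor and no burn-in term. For $d\ge3$, the result extends to samples that are $k$-step rollouts of the target policy, with threshold $\gamma^{2k}$ and margin $\sqrt\lambda-\gamma^k$. If the learner knows only a lower bound $\lambda$ on the spectrum, $O(\lambda^{-1}\log d)$ additional samples suffice. This term is necessary except when $\lambda$ is very close to its largest possible value $1/d$.
\end{abstract}

\section{Introduction}

Off-policy evaluation is the task of estimating the value of a policy from a fixed dataset. When the state space is large, a common model is that the $Q$-function is linear in known features of dimension $d$ and norm at most one. The quality of the data is then measured, as in regression, by the smallest eigenvalue $\lambda\le1/d$ of the feature covariance matrix $\Lambda$.

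Chen, Scherrer and Bartlett \cite{csb} asked how many samples this model requires under a discount rate $\gamma$. For $d\gamma^2>1$ and $\lambda=q/d$ with $q\in[\gamma^2,1]$, they proved the lower bound
\begin{equation}\label{eq:csb}
\Omega\left(\frac{d}{\gamma^2(q-\gamma^2)\eps^2}\exp\left(\Theta(d\gamma^2)\right)\right).
\end{equation}
They also gave an upper bound of order $\eps^{-4}$ that applies when $\lambda>\gamma^2$. The two bounds concern disjoint sets of parameters.

We give matching bounds for all $d$, $\gamma$ and $\Lambda$. We also allow each sample to be a rollout of $k$ steps; the model of \cite{csb} is $k=1$. Throughout, we write
\[
H\triangleq\frac1{1-\gamma},\qquad g\triangleq\gamma^k,\qquad \kappa\triangleq\sqrt\lambda-g .
\]

\paragraph{Lower Bound}
Fix any feasible covariance matrix. If $\kappa\le0$, no amount of data improves on the trivial error $H$ (Theorem~\ref{thm:infinite}). This includes the whole regime of \eqref{eq:csb}. If $\kappa>0$, every estimator needs $\Omega(H^2\kappa^{-2}\eps^{-2}\log\frac1\delta)$ samples, even when it knows the data distribution (Theorem~\ref{thm:rate}). This holds for $d\ge3$, and for $d=2$ when $k=1$. An estimator that knows only $\lmi(\Lambda)\ge q/d$, with $q\le1-d^{-1/2}$, also needs $\Omega(q^{-1}d\log d)$ samples, even for a constant relative error (Theorem~\ref{thm:unknown}).

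\paragraph{Upper Bound}
Least-squares policy evaluation attains both lower bounds (Theorem~\ref{thm:upper}). It uses the true covariance matrix when this is known and the empirical one otherwise. Thus the worst-case difficulty depends on a known $\Lambda$ only through the margin $\kappa$. Corollary~\ref{cor:main} states the resulting characterization. The case $d=k=1$ has a different rate, which we also determine (Proposition~\ref{prop:one}).

\paragraph{Paper Organization}
Section~\ref{sec:related} compares our results with earlier ones, and Section~\ref{sec:prelim} defines the model. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:conclusion} lists the cases that remain open.

\section{Related Work}\label{sec:related}

Wang, Foster and Kakade \cite{wfk} showed that realizability and feature coverage do not prevent exponential sample complexity in finite-horizon problems. In the discounted setting, Amortila, Jiang and Xie \cite{ajx} built an instance with $\lambda=\gamma^2/d$ that infinite data cannot solve. Zanette \cite{zanette} proved that even the best data distribution may need exponentially large support. He also pointed out that an optimal experimental design, whose covariance is a multiple of the identity, can fail with infinite data. The possibility of failure under perfect conditioning is therefore due to him. Our Theorem~\ref{thm:infinite} uses the mechanism of \cite{ajx,zanette}, in which successor features cancel one direction of the observed features. It adds the exact range of failure, for every covariance matrix and every $k$. For $k=1$, the threshold $\gamma^2$ was suggested in Section~5 of \cite{csb}. Foster et al.\ \cite{foster} proved hardness under a different coverage condition, concentrability. None of these works gives the rate above the threshold.

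Our estimator with the empirical covariance is LSTD \cite{bb} applied to $k$-step returns. Perdomo et al.\ \cite{perdomo} characterized when LSTD and fitted $Q$-iteration succeed, gave error bounds of order $\sqrt{d/N}$ from $N$ samples, and left quantitative lower bounds open. The closest upper bound is that of Amortila et al.\ \cite{ahkj}. For $k=1$, their Theorem~1 already implies our error rate as $N\to\infty$. Its burn-in and remainder may depend on $d$ and on the conditioning of the LSTD matrix, and their bound without a remainder carries a factor $\sqrt d$. We obtain the rate from the smallest possible sample size, up to constants, and prove that it is optimal. Lee \cite{lee} and Lim and Lee \cite{limlee} showed that multi-step temporal-difference methods converge once the number of steps is large enough. Our condition on $k$ is both sufficient and necessary for arbitrary estimators.

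Theorem~\ref{thm:unknown} uses moment-matching priors, as in the work of Wu and Yang \cite{wy} on support size. Ma et al.\ \cite{ma} brought this method to bandit evaluation with an unknown behavior policy and a known minimum action probability. Their target is a probability vector. Ours is bounded only in Euclidean norm, and this is why a factor $\log d$ appears at constant accuracy.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. In our results, $O$, $\Omega$ and $\Theta$ hide universal constants only.

\paragraph{Infinite-Horizon Reinforcement Learning}
Let $(\cS,\cA,P,R,\gamma)$ be a Markov decision process (MDP) with $\gamma\in(0,1)$ and rewards in $[-1,1]$. The sets $\cS$ and $\cA$ are finite and may be arbitrarily large. For a policy $\pi$, the functions $V^\pi(s)$ and $Q^\pi(s,a)$ give the expectation of $\sum_{t\ge0}\gamma^tr_t$ when the process starts from $s$ and from $(s,a)$, respectively. Both are bounded by $H$ in absolute value. The goal is to estimate $V^\pi(s_*)$ for a given policy $\pi$ and state $s_*$.

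\paragraph{Linear Function Approximation}
The learner is given a feature map $\phi:\cS\times\cA\to\bR^d$.
\begin{assumption}\label{as:linear}
There is $\theta^\pi\in\bR^d$ with $Q^\pi(s,a)=\phi(s,a)^\top\theta^\pi$ for all $(s,a)$.
\end{assumption}
\begin{assumption}\label{as:norm}
$\|\phi(s,a)\|\le1$ for all $(s,a)$.
\end{assumption}
With $\tilde\phi(s)\triangleq\bE_{a\sim\pi(\cdot\mid s)}\phi(s,a)$, we have $V^\pi(s)=\tilde\phi(s)^\top\theta^\pi$. In \cite{csb}, Assumption~\ref{as:linear} is imposed on all policies. Our results hold under either version, because the upper bounds use only the target policy and the hard instances have one action.

\paragraph{Offline Reinforcement Learning}
The dataset consists of $N$ independent samples
\[
(s_0,a_0,r_0,\dots,s_{k-1},a_{k-1},r_{k-1},s_k).
\]
Here $(s_0,a_0)\sim\mu$, later actions follow $\pi$, and rewards and transitions follow the MDP. For $k=1$ these are ordinary offline transitions. The feature covariance matrix is $\Lambda\triangleq\bE_\mu[\phi\phi^\top]$, and it satisfies $\tr\Lambda\le1$. We call a matrix \emph{feasible} if it is positive definite with trace at most one.

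An \emph{instance} consists of an MDP together with $\phi,\pi,s_*$ and $\mu$ such that both assumptions hold. An estimator \emph{succeeds} on an instance if $|\hat V-V^\pi(s_*)|\le\eps$ with probability at least $1-\delta$. We always take $0<\eps\le H/20$ and $0<\delta\le1/8$. Estimators may be randomized, and they know $\cS,\cA,\gamma,\phi,\pi$ and $s_*$. We study two sample complexities.
\begin{itemize}
\item $N^*(\Lambda)$ is the least $N$ for which some estimator that is also given $\mu$ succeeds on all instances with covariance $\Lambda$.
\item $N^\circ(\lambda)$, for $0<\lambda\le1/d$, is the least $N$ for which some estimator that is not given $\mu$ succeeds on all instances with $\lmi(\Lambda)\ge\lambda$.
\end{itemize}
By definition, $N^\circ(\lambda)\ge N^*(\lambda I_d)$.

\section{Lower Bound}\label{sec:lower}

All instances in this section have one action, so we drop actions and policies from the notation. The first two constructions share a data distribution. Let $\Lambda$ be feasible, with eigenvalues $\lambda=\lambda_1\le\dots\le\lambda_d$ and orthonormal eigenvectors $u_1,\dots,u_d$. For each $\sigma\in\{-1,1\}^d$ with $\sigma_1=1$, create a state $x_\sigma$ with
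\begin{equation}\label{eq:design}
\phi(x_\sigma)=\sum_{j=1}^d\sigma_j\sqrt{\lambda_j}\,u_j ,
\end{equation}
and let $\mu$ be uniform on these states. Then $\|\phi(x_\sigma)\|^2=\tr\Lambda\le1$. The covariance is $\Lambda$, since $\bE[\sigma_i\sigma_j]=0$ for $i\ne j$. Every one of these states has the same component $\sqrt\lambda$ along $u_1$.

\begin{thm}\label{thm:infinite}
Let $d,k\ge1$, and let $\Lambda$ be feasible with $\lmi(\Lambda)\le\gamma^{2k}$. There are two instances with covariance $\Lambda$ that differ only in the reward at $s_*$, generate identically distributed data, and have $V(s_*)=H$ and $V(s_*)=-H$. In particular, $N^*(\Lambda)=\infty$.
\end{thm}

\begin{rem}
If $k=1$ and $d\gamma^2\ge1$, the hypothesis holds for every feasible $\Lambda$. Hence \eqref{eq:csb} can be replaced by $\infty$ for every $q$, with no divisibility condition on $d$.
\end{rem}

\begin{proof}
Add states $z_1,\dots,z_k$, with $s_*=z_k$ and deterministic transitions
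\[
x_\sigma\to z_1\to\dots\to z_k\to z_k .
\]
Set $\phi(z_t)=\sqrt\lambda\,\gamma^{-t}u_1$, which has norm at most $\sqrt\lambda/g\le1$. For $v\in\{-H,H\}$, the reward is $v/H$ at $z_k$ and zero elsewhere. Then $V(z_t)=\gamma^{k-t}v$ and $V(x_\sigma)=gv$, so $\theta=(gv/\sqrt\lambda)u_1$ realizes $V$. A sample ends on arrival at $z_k$, before any reward is collected there. Its law therefore does not depend on $v$.
\end{proof}

Above the threshold, the successor features can cancel all but $\kappa$ of the component along $u_1$. We hide the remainder in a random choice between two paths, and use the direction $u_2$ to represent the values of these paths.

\begin{thm}\label{thm:rate}
Suppose that $d\ge3$, or that $d=2$ and $k=1$. For every feasible $\Lambda$ with $\lambda=\lmi(\Lambda)>\gamma^{2k}$,
\[
N^*(\Lambda)\ge\frac{H^2}{1536\,\kappa^2\eps^2}\log\frac1{4\delta}.
\]
\end{thm}

\begin{proof}
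Let $v\in\{-2\eps,2\eps\}$ and $c\triangleq\sqrt{(1+g)/(1-g)}$. Put $b=H/c$ if $k\ge2$ and $b=0$ if $k=1$. We construct an instance with parameter $\theta=vu_1+bu_2$.

To the states in \eqref{eq:design}, add $z_{t,\omega}$ for $1\le t\le k$ and $\omega\in\{-1,1\}$, where $z_{k,1}$ and $z_{k,-1}$ are the same state $s_*$. Define
\[
\phi(z_{t,\omega})=\gamma^{k-t}u_1+\omega c(1-\gamma^{k-t})u_2 .
\]
These vectors have norm at most one, because $c^2(1-h)^2\le1-h^2$ for all $h\in[g,1]$. For $t<k$, the state $z_{t,\omega}$ has reward $\omega$ and moves to $z_{t+1,\omega}$. The state $s_*$ is absorbing with reward $v/H$. Hence
\[
V(z_{t,\omega})=\gamma^{k-t}v+\omega H(1-\gamma^{k-t})=\phi(z_{t,\omega})^\top\theta .
\]
At $x_\sigma$, draw two independent signs $r$ and $\omega$, each with mean
\[
m_\sigma(v)\triangleq\frac{\kappa v+\sigma_2b\sqrt{\lambda_2}}{H(1-g)} .
\]
The reward is $r$ and the next state is $z_{1,\omega}$.

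We first check that this mean is bounded away from $\pm1$. Since $\kappa\le1-g$, the term containing $v$ contributes at most $2\eps/H\le0.1$ in absolute value. The other term vanishes if $k=1$. If $k\ge2$, then $d\ge3$, so $2\lambda_2\le\lambda_2+\lambda_3\le1-\lambda<1-g^2$ and
\[
\frac{b\sqrt{\lambda_2}}{H(1-g)}=\sqrt{\frac{\lambda_2}{1-g^2}}\le\frac1{\sqrt2}.
\]
Thus $|m_\sigma(v)|\le0.81$. Next we check realizability at $x_\sigma$. Writing $m=m_\sigma(v)$ and using $1+\gamma H=H$,
\begin{align*}
V(x_\sigma)&=m+\gamma\left(\gamma^{k-1}v+mH(1-\gamma^{k-1})\right)=gv+mH(1-g)\\
&=\sqrt\lambda\,v+\sigma_2b\sqrt{\lambda_2}=\phi(x_\sigma)^\top\theta .
\end{align*}

The two choices of $v$ give the same features and the same $\mu$. The reward at $s_*$ is never observed, so a sample is a fixed function of $(\sigma,r,\omega)$. The Kullback--Leibler divergence between signs with means $m$ and $m'$ is at most their $\chi^2$-divergence $(m-m')^2/(1-m'^2)$. For $|m'|\le0.81$, this is at most $3(m-m')^2$. The divergence $\mathrm{KL}$ between the two laws of one sample therefore satisfies
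\begin{equation}\label{eq:kl}
\mathrm{KL}\le2\cdot3\left(\frac{4\kappa\eps}{H(1-g)}\right)^2=\frac{96\kappa^2\eps^2}{H^2(1-g)^2}.
\end{equation}
As $d\ge2$, we have $g<\sqrt\lambda\le1/\sqrt2$. So $1-g\ge1/4$ and $\mathrm{KL}\le1536\kappa^2\eps^2/H^2$.

The two values of $V(s_*)$ are $4\eps$ apart, so an estimator that succeeds on both instances gives a test with both error probabilities at most $\delta$. By the Bretagnolle--Huber inequality \cite[Theorem 14.2]{ls}, the error probabilities of any test sum to at least $\frac12e^{-N\cdot\mathrm{KL}}$. Hence $N\cdot\mathrm{KL}\ge\log\frac1{4\delta}$.
\end{proof}

When $\mu$ is unknown, there is a second obstruction. The sign of a reward can be correlated with the probability of its state, so that the unobserved states carry a bias which the observed states do not reveal.

\begin{thm}\label{thm:unknown}
Let $\lambda=q/d$ with $q\in(0,1)$, and suppose that $n\triangleq\lfloor(1-q)d\rfloor\ge2^{12}$. For all $\gamma$ and $k$,
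\[
N^\circ(\lambda)\ge2^{-21}\,\frac{\log_2n}{\lambda}.
\]
\end{thm}

\begin{proof}
We begin with two finite-difference identities. Let $L\triangleq\lfloor\frac1{12}\log_2n\rfloor\ge1$. For $0\le j\le L$, put
\[
t_j\triangleq\frac{L+j}{2L}\in[\tfrac12,1],\qquad w_j\triangleq\frac{\binom Lj}{Z(L+j)},
\]
where $Z\le2^L/L$ is chosen so that $\sum_jw_j=1$. If $f$ is a polynomial of degree at most $L$ with $f(0)=0$, then $f(t)/t$ has degree less than $L$. Its $L$th finite difference vanishes, so
\begin{equation}\label{eq:match}
\sum_{j=0}^L(-1)^jw_jf(t_j)=\frac1{2LZ}\sum_{j=0}^L(-1)^j\binom Lj\frac{f(t_j)}{t_j}=0 .
\end{equation}
For the constant polynomial, in contrast,
\begin{equation}\label{eq:bias}
\Delta\triangleq\sum_{j=0}^L(-1)^jw_j=\frac1Z\int_0^1t^{L-1}(1-t)^L\,dt=\frac1{ZL\binom{2L}L}\ge8^{-L}\ge n^{-1/4}.
\end{equation}

Next we define instances indexed by $p\in[\frac12,1]^n$ and $r\in\{-1,1\}^n$. The states are $x_0,x_1,\dots,x_d$, $x'_1,\dots,x'_n$ and $s_*$, and all of them are absorbing. Let $e_1,\dots,e_d$ be the standard basis and let $\beta\triangleq1/(2n\Delta)$. Set
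\[
\phi(x_i)=e_i\quad(1\le i\le d),\qquad\phi(x_0)=\phi(x_i')=0,\qquad\phi(s_*)=\beta\sum_{i=1}^ne_i .
\]
By \eqref{eq:bias}, $\|\phi(s_*)\|\le1$. The reward is $r_i$ at $x_i$ for $1\le i\le n$, it is $r_*\triangleq\beta\sum_ir_i$ at $s_*$, and it is zero elsewhere. The vector $\theta=H\sum_{i=1}^nr_ie_i$ realizes $V$. The data distribution is
\[
\mu(x_i)=2\lambda p_i,\quad\mu(x_i')=2\lambda(1-p_i)\quad(1\le i\le n),\qquad\mu(x_i)=\lambda\quad(n<i\le d).
\]
These masses sum to $\lambda(d+n)\le q(2-q)\le1$, and the rest goes to $x_0$. The covariance is diagonal with entries at least $\lambda$. So we have a valid instance whenever $|r_*|\le1$. The law of the data is defined for every $r$, since $s_*$ is never visited.

For $\omega\in\{-1,1\}$, define a prior $\Pi_\omega$ as follows. Draw $J_1,\dots,J_n$ independently from the weights $w_j$, and set $p_i=t_{J_i}$ and $r_i=\omega(-1)^{J_i}$. Then $\bE r_*=\omega/2$, and Chebyshev's inequality gives
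\begin{equation}\label{eq:cheb}
\Pi_\omega\left(|r_*-\omega/2|>1/4\right)\le16\beta^2n=\frac4{n\Delta^2}\le\frac4{\sqrt n}\le\frac1{16}.
\end{equation}
Outside this event, the instance is valid and $\omega V(s_*)\ge H/4>\eps$.

We now compare the laws $\bP_1$ and $\bP_{-1}$ of the dataset under the two priors. Each sample is determined by its initial state and the reward there. Consider a dataset in which $h_i$ samples start at $x_i$ and $h_i'$ start at $x_i'$. When $h_i\ge1$, let $\hat r_i$ be the reward seen at $x_i$. Up to a factor independent of $\omega$, the probability of this dataset is
\[
\prod_{i=1}^n\bE_{\Pi_\omega}\left[p_i^{h_i}(1-p_i)^{h_i'}\,\mathbf 1\{h_i=0\text{ or }r_i=\hat r_i\}\right].
\]
If $h_i=0$, the $i$th factor does not depend on $\omega$. If $h_i\ge1$, its two values differ by $\hat r_i\sum_j(-1)^jw_jf(t_j)$ with $f(t)=t^{h_i}(1-t)^{h_i'}$. By \eqref{eq:match}, this is zero when $h_i+h_i'\le L$. Thus $\bP_1$ and $\bP_{-1}$ agree on every dataset with $\max_i(h_i+h_i')\le L$.

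Suppose that $\lambda N\le2^{-21}\log_2n$. Under either law, each $h_i+h_i'$ is binomial with parameters $N$ and $2\lambda$. Since $\log_2n<12(L+1)$ and $24e\le2^7$, the total variation distance satisfies
\begin{align*}
\mathrm{TV}(\bP_1,\bP_{-1})&\le n\binom N{L+1}(2\lambda)^{L+1}\le n\left(\frac{2e\lambda N}{L+1}\right)^{L+1}\\
&\le2^{12(L+1)}\,2^{-14(L+1)}\le\frac1{16}.
\end{align*}
So the two error probabilities of any test for $\omega$ sum to at least $15/16$. If an estimator succeeded on all valid instances, then by \eqref{eq:cheb} its sign would be a test whose errors sum to at most $2(\delta+1/16)\le3/8$. This is a contradiction.
\end{proof}

\section{Upper Bound}\label{sec:upper}

From the $i$th sample, we keep only
\[
\phi_i\triangleq\phi(s_0,a_0),\qquad\bar r_i\triangleq\sum_{t=0}^{k-1}\gamma^tr_t,\qquad\bar\phi_i\triangleq\tilde\phi(s_k).
\]
Let $\hat\Lambda\triangleq\frac1N\sum_i\phi_i\phi_i^\top$. Algorithm~\ref{alg} computes the fixed point of the unregularized least-squares policy evaluation update.

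\begin{algorithm}[ht]
\caption{Least-squares policy evaluation with $k$-step returns}\label{alg}
\begin{algorithmic}[1]
\State $G\gets\Lambda$ if $\Lambda$ is known, and $G\gets\hat\Lambda$ otherwise
\State Solve $\hat\theta=G^{-1}\frac1N\sum_{i=1}^N\phi_i(\bar r_i+g\,\bar\phi_i^\top\hat\theta)$
\State If $G$ is singular or there is no unique solution, set $\hat\theta\gets0$
\State \Return $\hat V=\tilde\phi(s_*)^\top\hat\theta$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $d,k\ge1$, and consider an instance with $\lmi(\Lambda)\ge\lambda>\gamma^{2k}$. Let $\ell\triangleq\log(11/\delta)$ and $N\ge196\,\ell/\kappa^2$. If $G=\hat\Lambda$, suppose also that $N\ge16\lambda^{-1}\log d$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
|\hat V-V^\pi(s_*)|\le\frac{9H}{\kappa}\sqrt{\frac\ell N}.
\]
\end{thm}

Together with Section~\ref{sec:lower}, this gives our main result.

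\begin{cor}[Minimax sample complexity]\label{cor:main}
Let $\Lambda$ be feasible, with $\lmi(\Lambda)=\lambda=q/d$. For all $d,k\ge1$, each of $N^*(\Lambda)$ and $N^\circ(\lambda)$ is finite if and only if $\lambda>\gamma^{2k}$. Suppose that this condition holds, and that either $d\ge3$ or $(d,k)=(2,1)$. Then
\[
N^*(\Lambda)=\Theta(M),\qquad\text{where}\quad M\triangleq\frac{\log(1/\delta)}{(1-\gamma)^2(\sqrt\lambda-\gamma^k)^2\eps^2},
\]
and
\[
N^\circ(\lambda)=\begin{cases}\Theta\left(M+\lambda^{-1}\log d\right)&\text{if }q\le1-d^{-1/2},\\ \Theta(M)&\text{if }q=1.\end{cases}
\]
For every $q$, $N^\circ(\lambda)$ is $\Omega(M)$ and $O(M+\lambda^{-1}\log d)$.
\end{cor}

\begin{proof}
Theorem~\ref{thm:infinite} covers $\lambda\le\gamma^{2k}$. The upper bounds follow from Theorem~\ref{thm:upper}, because $\eps\le H/20$. When $q=1$, the trace bound forces $\Lambda=I_d/d$, so the choice $G=\Lambda$ is available without knowing $\mu$. Theorem~\ref{thm:rate} gives the lower bound $\Omega(M)$, since $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$.

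Finally, let $q\le1-d^{-1/2}$, so that $n\ge\lfloor\sqrt d\rfloor$ in Theorem~\ref{thm:unknown}. If $d\ge2^{24}$, that theorem gives $\Omega(\lambda^{-1}\log d)$. If $d<2^{24}$, then $\lambda^{-1}\log d=O(M)$ because $\kappa^2\le\lambda$.
\end{proof}

\begin{rem}[Number of transitions]
Let $d\ge3$ and $\gamma\ge1/2$. Evaluation is possible exactly when $k>\log(1/\lambda)/(2\log(1/\gamma))$, and $k=O(H\log\frac1\lambda)$ steps suffice to make $\kappa\ge\sqrt\lambda/2$. The least total number of transitions over all rollout lengths is therefore
\[
\min_k\,kN^*(\Lambda)=\Theta\left(\frac{H^3\log(1/\lambda)\log(1/\delta)}{\lambda\eps^2}\right).
\]
\end{rem}

The next statement completes the picture for $k=1$. In dimension one, $\gamma$ can be close to $1$ above the threshold, and the rate changes.

\begin{prop}\label{prop:one}
If $d=k=1$ and $\gamma^2<\lambda\le1$, then both $N^*(\lambda)$ and $N^\circ(\lambda)$ are
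\[
\Theta\left(\left(\frac1{\kappa^2}+\frac{H^2}\kappa\right)\frac{\log(1/\delta)}{\eps^2}\right).
\]
\end{prop}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use two published concentration inequalities. The first is the Bernstein form of \cite[Theorem 3.4]{pinelis}.

\begin{lem}[Vector Bernstein]\label{lem:bern}
Let $X_1,\dots,X_N$ be independent, centered random vectors in a Euclidean space, with $\|X_i\|\le B$ and $\sum_i\bE\|X_i\|^2\le\nu$. For $\ell>0$, with probability at least $1-2e^{-\ell}$,
\[
\Big\|\sum_iX_i\Big\|\le\sqrt{2\nu\ell}+\tfrac23B\ell .
\]
\end{lem}

\begin{lem}[Matrix Chernoff \cite{tropp}]\label{lem:chernoff}
Let $\phi_1,\dots,\phi_N\in\bR^d$ be i.i.d., with $\|\phi_i\|\le1$ and $\bE[\phi_i\phi_i^\top]\succeq\lambda I_d$. Then $\bP[\lmi(\hat\Lambda)<\lambda/2]\le de^{-\lambda N/8}$.
\end{lem}

Define $\rho\triangleq g/\sqrt\lambda<1$ and $\tau\triangleq\sqrt{\ell/(\lambda N)}$. The first condition on $N$ says that
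\begin{equation}\label{eq:x}
x\triangleq\frac\tau{1-\rho}=\frac1\kappa\sqrt{\frac\ell N}\le\frac1{14}.
\end{equation}

We treat both choices of $G$ together. Let $\cF$ be the trivial $\sigma$-field if $G=\Lambda$, and the $\sigma$-field generated by the $N$ initial state-action pairs if $G=\hat\Lambda$. In both cases $G$ is $\cF$-measurable and the samples are independent given $\cF$. When $G$ is invertible, put
\[
\alpha_i\triangleq\frac1NG^{-1}\phi_i,\qquad y_i\triangleq\bar r_i+g\,\bar\phi_i^\top\theta^\pi,\qquad\hat K\triangleq g\sum_i\alpha_i\bar\phi_i^\top,\qquad K\triangleq\bE[\hat K\mid\cF].
\]
We have $|y_i|\le H(1-g)+gH=H$. By the Bellman equation, the mean of $y_i$ given its initial pair is $\phi_i^\top\theta^\pi$. For either choice of $G$, it follows that
\begin{equation}\label{eq:ident}
\sum_i\bE[\alpha_i\alpha_i^\top\mid\cF]=\frac1NG^{-1},\qquad\sum_i\bE[\alpha_iy_i\mid\cF]=\theta^\pi .
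\end{equation}

The next lemma needs only a constant-factor lower bound on $\hat\Lambda$. This is why $\log d$ is multiplied by $1/\lambda$ and not by $1/\kappa^2$.

\begin{lem}\label{lem:design}
The $\cF$-measurable event $\cE\triangleq\{G\succeq\frac\lambda2I_d\text{ and }\|K\|\le\rho+4\tau\}$ has probability at least $1-3e^{-\ell}$.
\end{lem}

\begin{proof}
Let $m_i$ be the mean of $\bar\phi_i$ given the initial pair of sample $i$. Define
\[
W\triangleq\Lambda^{-1}\bE[\phi_im_i^\top],\qquad\zeta_i\triangleq m_i-W^\top\phi_i .
\]
Then $\bE[\phi_i\zeta_i^\top]=0$, and therefore
\[
\tr(W^\top\Lambda W)+\bE\|\zeta_i\|^2=\bE\|m_i\|^2\le1 .
\]
This gives $\|W\|\le1/\sqrt\lambda$, $\bE\|\zeta_i\|^2\le1$ and $\|\zeta_i\|\le2/\sqrt\lambda$. If $G=\Lambda$, then $K=gW$ and $\cE$ always holds.

Let $G=\hat\Lambda$. Since $\lambda N\ge16\max\{\ell,\log d\}$, Lemma~\ref{lem:chernoff} gives $G\succeq\frac\lambda2I_d$ except with probability $e^{-\ell}$. On this event,
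\[
K=gW+gG^{-1}S,\qquad\text{where}\quad S\triangleq\frac1N\sum_i\phi_i\zeta_i^\top .
\]
Apply Lemma~\ref{lem:bern} to $S$ in the Frobenius norm, with $\nu=1/N$ and $B=2/(\sqrt\lambda N)$. Except with probability $2e^{-\ell}$,
\[
\|S\|_F\le\sqrt\lambda\left(\sqrt2\,\tau+\tfrac43\tau^2\right)\le2\sqrt\lambda\,\tau .
\]
When both events hold, $\|K\|\le\rho+(2g/\lambda)\cdot2\sqrt\lambda\,\tau=\rho+4\rho\tau\le\rho+4\tau$.
\end{proof}

\begin{lem}\label{lem:noise}
Let $Y_i$ be a vector-valued function of sample $i$ with $\|Y_i\|\le1$, and let $w\in\bR^d$ be $\cF$-measurable. Define $T\triangleq\sum_i(\alpha_iY_i^\top-\bE[\alpha_iY_i^\top\mid\cF])$. On $\cE$, with conditional probability at least $1-4e^{-\ell}$ given $\cF$,
\[
\|T^\top w\|\le3\tau\|w\|\qquad\text{and}\qquad\|T\|_F\le3\tau/\sqrt\lambda .
\]
\end{lem}

\begin{proof}
Condition on $\cF$. On $\cE$ we have $\|\alpha_i\|\le2/(\lambda N)$. By \eqref{eq:ident}, Lemma~\ref{lem:bern} applies to $T^\top w$ with $\nu=2\|w\|^2/(\lambda N)$ and $B=4\|w\|/(\lambda N)$. It gives the bound $(2\tau+\frac83\tau^2)\|w\|$. It also applies to $T$ with $\nu=2d/(\lambda N)$ and $B=4/(\lambda N)$, and gives the bound $2\sqrt d\,\tau+\frac83\tau^2$. The claim follows from $\tau\le1/14$ and $d\le1/\lambda$.
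\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On $\cE$, \eqref{eq:x} gives $\|K\|\le(1+\rho)/2$. So the vector
\[
w\triangleq(I_d-K^\top)^{-1}\tilde\phi(s_*)
\]
is well defined and $\cF$-measurable, and $\|w\|\le2/(1-\rho)$. Let $\xi\triangleq\sum_i\alpha_iy_i-\theta^\pi$ and $D\triangleq\hat K-K$. Apply Lemma~\ref{lem:noise} first with $Y_i=y_i/H$, for which $\xi=HT$ by \eqref{eq:ident}, and then with $Y_i=\bar\phi_i$, for which $D=gT$. With probability at least $1-11e^{-\ell}=1-\delta$, the event $\cE$ holds and
\[
|w^\top\xi|\le6Hx,\qquad\|\xi\|\le\frac{3H\tau}{\sqrt\lambda},\qquad\|D^\top w\|\le6gx,\qquad\|D\|\le3\tau .
\]
In that case $\|\hat K\|\le\rho+7\tau\le(1+\rho)/2$, so the fixed point $\hat\theta$ exists and is unique. Its defining equation can be written as $(I_d-\hat K)(\hat\theta-\theta^\pi)=\xi$. Consequently,
\[
\|\hat\theta-\theta^\pi\|\le\frac{2\|\xi\|}{1-\rho}\le\frac{6Hx}{\sqrt\lambda}.
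\]
The same equation gives
\[
\hat V-V^\pi(s_*)=w^\top(I_d-K)(\hat\theta-\theta^\pi)=w^\top\xi+(D^\top w)^\top(\hat\theta-\theta^\pi).
\]
In the last term, the factor $g$ in $\|D^\top w\|$ cancels the factor $1/\sqrt\lambda$ in the parameter error. Using \eqref{eq:x}, we conclude that
\[
|\hat V-V^\pi(s_*)|\le6Hx+36\rho Hx^2\le9Hx.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}

For $k=1$, the construction in Theorem~\ref{thm:rate} does not use $u_2$, so it is valid for $d=1$. Here $H(1-g)=1$, and \eqref{eq:kl} gives the lower bound $\Omega(\kappa^{-2}\eps^{-2}\log\frac1\delta)$. If $\gamma\le1/2$, then $H\le2$ and $H^2/\kappa\le4/\kappa^2$, so Theorem~\ref{thm:upper} finishes the proof. Assume from now on that $\gamma>1/2$.

For the second term of the lower bound, let $v\in\{0.7H,\,0.7H+4\eps\}\subset[0.7H,0.9H]$. The state $s_*$ is absorbing, with feature $1$ and reward $v/H$. A second absorbing state $z$ has feature $0$ and reward $0$. The distribution $\mu$ is a point mass at a third state, with feature $\sqrt\lambda$ and reward $\kappa H\le1$. This state moves to $z$ with probability
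\[
p(v)\triangleq\frac\kappa\gamma\left(\frac Hv-1\right)\in\left[\frac\kappa9,\frac37\right],
\]
and to $s_*$ otherwise. Its value is $\kappa H+\gamma(1-p(v))v=\sqrt\lambda\,v$, so $\theta=v$ realizes $V$. The two probabilities $p$ and $p'$ differ by at most $17\kappa\eps/H$. The divergence per sample is thus at most $(p-p')^2/(p'(1-p'))=O(\kappa\eps^2/H^2)$. The testing argument of Theorem~\ref{thm:rate} gives $\Omega(H^2\kappa^{-1}\eps^{-2}\log\frac1\delta)$.

For the upper bound, run Algorithm~\ref{alg} with $G=\hat\Lambda$ on an instance with $\Lambda\ge\lambda$. Let $\eta_i\triangleq\phi_i-\gamma\bar\phi_i$ and $A\triangleq\bE[\phi_i\eta_i]$. By Cauchy--Schwarz and $\sqrt\Lambda>\gamma>1/2$,
\[
A\ge\sqrt\Lambda(\sqrt\Lambda-\gamma)\ge\frac\kappa2,\qquad\bE\eta_i^2=2A-\Lambda+\gamma^2\bE\bar\phi_i^2\le2A .
\]
Also $|\theta^\pi|\le2H$, because $\Lambda(\theta^\pi)^2=\bE_\mu[(Q^\pi)^2]\le H^2$. Whenever the denominator is nonzero,
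\[
\hat\theta-\theta^\pi=\frac{\frac1N\sum_i\phi_i(\bar r_i-\theta^\pi\eta_i)}{\frac1N\sum_i\phi_i\eta_i}.
\]
The terms $\phi_i\eta_i$ are bounded by $2$ and have second moment at most $2A$. By Lemma~\ref{lem:bern}, the denominator is at least $A/2$ except with probability $2e^{-\ell}$, provided that $N\ge C\ell/\kappa$ for a large universal constant $C$. The terms of the numerator are centered, are bounded by $5H$, and have second moment at most $2+16H^2A$. A second application of Lemma~\ref{lem:bern} shows that, with probability at least $1-\delta$,
\[
|\hat V-V^\pi(s_*)|=O\left(\frac1A\sqrt{\frac{(1+H^2A)\ell}N}+\frac{H\ell}{AN}\right)=O\left(\sqrt{\left(\frac1{\kappa^2}+\frac{H^2}\kappa\right)\frac\ell N}\right).
\]
A large enough constant multiple of the claimed sample size makes this at most $\eps$. It also satisfies $N\ge C\ell/\kappa$, since $\eps\le H/20$.\qed

\section{Conclusion}\label{sec:conclusion}

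For ordinary offline transitions, we have determined the minimax sample complexity for every dimension, discount rate and given feature covariance matrix. Evaluation from $k$-step samples is possible exactly when $\lmi(\Lambda)>\gamma^{2k}$, and in dimension at least three its cost scales as the inverse square of the margin $\sqrt{\lmi(\Lambda)}-\gamma^k$.

Two cases are not fully settled. For $k\ge2$ and $d\le2$, we have the threshold and an upper bound, but no matching rate. When the covariance is unknown and $1-d^{-1/2}<q<1$, our bounds can differ by an additive $O(\lambda^{-1}\log d)$. This gap matters only when $(H/\eps)^2\log(1/\delta)$ is smaller than $\log d$.

\end{document}
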